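# Tight Smoothness Lower Bounds for Merit Functions of Zero-Sum Games with Black-Box Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized Nikaido-Isoda (RNI) function reduces the search for first-order Nash equilibria (FNEs) to smooth minimization, but evaluating it takes an inner loop that is exact only in the limit. We ask how smooth a merit function can be if it has an exact or unbiased evaluation in $k$ rounds of queries. We consider merit functions comparable to the squared stationarity residual, and high-dimensional games whose gradient and Hessian are bounded by one and whose Hessian is $R$-Lipschitz. Our main result concerns compact convex constraints that are accessed through projections. For every fixed $k$, the optimal smoothness constant is then $\Theta(R)$, which one gradient and one projection already achieve. The lower bound allows randomization, derivatives of all orders and a sufficiently small bias. Without constraints the answer is different: the optimal constant is $R^{1/k}$ up to a factor $O(k)$, and a truncated RNI function attains it for $k\ge2$.

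## 1 INTRODUCTION

Consider the two-player zero-sum game
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y), \tag{1}$$
where $f$ is smooth and possibly nonconvex-nonconcave. One way to look for an FNE is to minimize a *merit function*, that is, a nonnegative function whose zeros are the FNEs. The Lipschitz constant $S$ of its gradient sets the step size and the standard iteration bound of this approach.

Explicit merit functions, such as the Hamiltonian $\frac12\|\nabla f\|^2$, have a constant $S$ that grows with the third derivatives of $f$. Tsaknakis and Hong (2021) use the RNI function instead. It handles constraints, and its smoothness does not involve third derivatives. However, each evaluation requires the solution of two strongly convex problems, and their inexactness leaves an error term in the convergence bound.

This raises the following question: *can another reformulation keep some of this smoothness and still be evaluated exactly by a finite inner loop?* We show that the answer is yes without constraints, and no under black-box constraints in high dimension.

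### 1.1 Related Work

**Merit functions.** Explicit examples include the regularized gap function (Fukushima, 1992), the Hamiltonian (Abernethy et al., 2019) and the gradient-based Nikaido-Isoda function (Raghunathan et al., 2019). Implicit examples include the RNI function (von Heusinger and Kanzow, 2009; Tsaknakis and Hong, 2021) and the paired Moreau envelopes of Su et al. (2026). These works analyze particular constructions. Our lower bounds range over all constructions.

**Lower bounds for smoothing.** The closest earlier result is due to Kornowski and Shamir (2022). Under a translation-invariance assumption, they show that efficient smoothing of nonsmooth nonconvex functions incurs a smoothness constant of order $\sqrt d$, up to logarithms. Kornowski (2026) proves an exponential bound for deterministic smoothing. Those obstructions do not apply here, since the RNI function has dimension-free smoothness and is approximated at a linear rate.

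We borrow two ideas. The first, from Kornowski and Shamir, is to place plateaus along a hidden direction. The second is to hide random vectors in dead zones, so that each round reveals only one of them (Woodworth and Srebro, 2016; Carmon et al., 2020).

### 1.2 Contributions

The results hold in the model of Section 2, and the lower bounds require a sufficiently large dimension.

- With projection access to the constraints, every merit function that has an unbiased $k$-round estimator satisfies $S\ge cR$, where $c$ does not depend on $k$ (Theorem 1). The regularized gap function is therefore optimal.
- The same bound holds for bias up to $(CkR^2)^{-2k-2}$. The RNI function has $S=O(1)$ with bias $O(3^{-k})$, so its inner-loop error cannot be removed by a change of reformulation.
- Without constraints, $k$ rounds and bias $\tau\le1$ allow $S=O(\min\{R^{1/k},\tau^{-1/(2k-1)}\})$, and this is optimal up to a factor $O(k)$ (Theorem 2).

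## 2 PRELIMINARIES

Write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $F=(\nabla_xf,-\nabla_yf)$. Let $d$ be the dimension of $x$. A point $z\in\mathcal Z$ is an FNE if $-F(z)$ belongs to the normal cone $N_{\mathcal Z}(z)$.

**Assumption 1.** *On the whole space, $f$ is twice differentiable, $\|\nabla f\|\le1$, $\|\nabla^2f\|\le1$, and $\nabla^2f$ is $R$-Lipschitz, where $R\ge1$. In the* constrained class, *$\mathcal X$ and $\mathcal Y$ are compact convex sets with nonempty interior. In the* unconstrained class, *they are whole spaces.*

If the three bounds are $G$, $\ell$ and $\rho$, rescaling gives Assumption 1 with $R=\max\{1,\rho G/\ell^2\}$.

We use two residuals,
$$\widetilde H(z)=\tfrac12\|z-\mathrm{proj}_{\mathcal Z}(z-F(z))\|^2,\qquad \widehat H(z)=\tfrac12\,\mathrm{dist}(-F(z),N_{\mathcal Z}(z))^2 .$$
Both vanish exactly at the FNEs. Without constraints, both equal the Hamiltonian $H$.

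Fix $\Lambda\ge2$. Throughout, $c$ and $C$ denote positive constants that depend only on $\Lambda$.

**Definition 1.** *An $S$-smooth merit function assigns to each game of a class a function $M:\mathcal Z\to\mathbb R$ with $S$-Lipschitz gradient such that*
$$\widetilde H/\Lambda\le M\le\Lambda\widehat H. \tag{2}$$

The dependence of $M$ on the game is otherwise arbitrary.

**Definition 2.** *A $(k,q,B)$-estimator of $M$ with bias $\tau$ is a randomized algorithm that receives $z\in\mathcal Z$ and accesses the game in $k$ adaptive rounds. Each round consists of a batch of at most $q$ payoff queries, followed by a batch of at most $q$ projections onto $\mathcal Z$. A payoff query, at any point of the space, returns $f$ and all its existing derivatives there. For every game and every $z$, the output $\widehat M$ satisfies $|\mathbb E\widehat M-M(z)|\le\tau$ and $\mathbb E\widehat M^2\le B^2$.*

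We assume that merit functions and estimators are measurable along finite-dimensional families of games.

For $L>1$, the RNI function is $P=P_x+P_y$, where
$$P_x(z)=f(z)-\min_{x'\in\mathcal X}\Big\{f(x',y)+\tfrac L2\|x'-x\|^2\Big\},$$
and $P_y$ is defined in the same way from $-f$ and the variable $y$.

## 3 CONSTRAINED GAMES

We first record what the two known constructions achieve.

**Proposition 1.** *On the constrained class the following hold.*

1. *The regularized gap function $\max_{w\in\mathcal Z}\{\langle F(z),z-w\rangle-\frac12\|z-w\|^2\}$ is an $(R+7)$-smooth merit function. One round evaluates it exactly.*
2. *For $L=3$, the function $LP$ is a $72$-smooth merit function. In $k$ rounds it can be evaluated within $12\cdot3^{-k}$.*

Our main result says that no finite loop improves the first bound by more than a constant, unless it accepts a bias.

**Theorem 1.** *For all $k,q,B,R\ge1$ there is $d_0$ such that the following holds for $d\ge d_0$. If an $S$-smooth merit function on the constrained class has a $(k,q,B)$-estimator with bias $\tau\le(CkR^2)^{-2k-2}$, then*
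$$S\ge cR .$$

The hard sets are small smooth perturbations of a ball. The proof compares two facts about tilting the boundary of such a set.

First, an estimator with finitely many rounds forces $M$ to react in the same way, on average, to tilts in two orthogonal subspaces of equal large dimension. A different reaction would persist at ever finer scales, and each round of Euclidean projections resolves only one more scale.

Second, if $S\ll R$, then $M$ must depend on the payoff away from $z$, in the direction of the tilt. We place a feature in the payoff that is visible along tilts in one subspace and invisible along tilts in the other. This contradicts the first fact.

## 4 UNCONSTRAINED GAMES

The next result shows that Theorem 1 is caused by the constraints.

**Theorem 2.** *Let $k,R\ge1$, $q,B\ge2$ and $\tau\in[0,1]$. Put $T=\min\{R^{1/k},\tau^{-1/(2k-1)}\}$. On the unconstrained class the following hold.*

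1. *Some $48T$-smooth merit function has a deterministic $(k,2,2)$-estimator with bias $\tau$.*
2. *If $d$ is sufficiently large in terms of $k,q,B,R,\tau$, then every $S$-smooth merit function that has a $(k,q,B)$-estimator with bias $\tau$ satisfies $S\ge cT/k$.*

**Remark 1.** Both lower bounds also hold, with other constants, for estimators of $\nabla M$, which is what the algorithm of Tsaknakis and Hong uses. In every game on which our proofs run the estimator, the origin is an FNE and $\|z\|=\sqrt2$. Hence $M(z)=\mathbb E\langle\nabla M(\nu z),z\rangle$ for $\nu$ uniform on $[0,1]$. A gradient estimator thus gives a value estimator, with $\tau$ and $B$ multiplied by $\sqrt2$.

## 5 CONCLUSION

In high dimension and with black-box constraints, a merit function that is much smoother than the regularized gap function has no unbiased estimator with boundedly many rounds. Theorem 1 is a worst case over sets known only through projections. It leaves open the case of a fixed known set, such as a box. It also does not cover multilevel estimators (Asi et al., 2021) if their number of rounds is unbounded.

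## A PROOFS

### A.1 Hard Games and Auxiliary Results

Fix an $S$-smooth merit function and an estimator. By (2), $0\le M\le\Lambda$.

We also have $S\ge c$. To see this, take $f=1-\cos x_1$ on the whole space or on balls of radius 2. Then $M(0)=0$ and $\nabla M(0)=0$, while $M\ge\sin^2(1)/(2\Lambda)$ at the first basis vector.

In the hard games, $f$ does not depend on $y$, and $\mathcal Y$ is the unit ball or the whole space. We fix $y=0$ and omit it.

**Notation 1.**

1. The symbol $o(1)$ refers to $d\to\infty$ with all scalar parameters fixed. It is uniform over merit functions and estimators. "Whp" means with probability $1-o(1)$, and $o_P(1)$ denotes convergence to zero in probability.
2. We fix a smooth cutoff $\omega(v)=\chi(\|v\|^2)\in[0,1]$ that equals 1 for $\|v\|\le\frac12$ and 0 for $\|v\|\ge1$. Its first three derivatives are bounded independently of the dimension.
3. We fix a smooth odd $\psi$ with $\psi=0$ on $[-1,1]$, $0\le\psi'\le1$, and $\psi'=1$ outside $[-2,2]$. Thus $|\psi(r)-r|\le2$.
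4. We write $x=(u,t_1,t_2)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{d-2n}$ with $n=\lfloor d/3\rfloor$, and $\ell_h(u)=\langle h,u\rangle$.

A smooth $g:\mathbb R^n\to\mathbb R$ is *regular* if $g(0)=0$ and $\|Dg\|,\|D^2g\|\le A$ on the unit ball. It is *$R$-regular* if also $\|D^3g\|\le AR$ there. Here $A\ge2$ is an absolute constant, large enough for the functions constructed below. We then fix $\lambda>0$ sufficiently small in terms of $A$.

A pair $(p,g)$ is *legal* if $p$ is $R$-regular and $g$ is regular. For unit vectors $\theta_1,\theta_2$, put $x_\theta=(0,\theta_1,\theta_2)$ and
$$\bar p(x)=\lambda\,\omega(u)\,\omega(10(t_1-\theta_1))\,p(u),\qquad \bar g(x)=\lambda\,\omega(u)\,\omega(10(t_2-\theta_2))\,g(u).$$
The associated constrained game is
$$f(x)=\lambda\Big(\bar p(x)-\tfrac12\omega(x/4)\|x\|^2\Big),\qquad \mathcal X=\Big\{x:\ \phi(x):=\tfrac12\|x\|^2+\bar g(x)\le1\Big\}. \tag{3}$$
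In the unconstrained case we take $g=0$ and $f=\lambda\bar p$.

For small $\lambda$ we have
$$\|D^i\bar p\|,\ \|D^i\bar g\|\le\tfrac14\quad(i=0,1,2),\qquad\|D^3\bar p\|\le R. \tag{4}$$
Any $\bar p,\bar g$ that satisfy (4) give a game that satisfies Assumption 1. In particular, the set in (3) is convex and lies between the balls of radii $\sqrt{3/2}$ and 2. It contains $x_\theta$, because $\bar g$ vanishes when $u=0$.

Define
$$\Phi(p,g)=\mathbb E\,M(x_\theta),$$
where $\theta_1,\theta_2$ are independent and uniform, and $M$ belongs to the game built from $p,g,\theta_1,\theta_2$.

For illegal pairs we set $\Phi=0$, and we stop any run that is about to use such a pair. All random pairs below are legal whp, so this convention affects the estimates only by $o(1)$.

**Lemma 1.** *There are $c_1,C_1>0$, depending only on $\Lambda$, such that every legal pair satisfies*
$$c_1\|\nabla p(0)+\nabla g(0)\|^2\le\Phi(p,g)\le C_1\|\nabla p(0)+\nabla g(0)\|^2 .$$

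*Proof.* The unconstrained case follows directly from (2). In the constrained case, let $r=\lambda^2(\nabla p(0)+\nabla g(0),0,0)$. Then $-\nabla f(x_\theta)=\lambda\nabla\phi(x_\theta)-r$, so $\widehat H(x_\theta)\le\frac12\|r\|^2$.

Let $w$ be the projection of $x_\theta-\nabla f(x_\theta)$ onto $\mathcal X$. Then $x_\theta-\nabla f(x_\theta)-w=\mu\nabla\phi(w)$ for some $\mu\ge0$. The left side has norm at most 1, and $\|\nabla\phi\|\ge\frac12$ on the boundary, so $\mu\le2$. Rearranging gives
$$r-(\lambda-\mu)\nabla\phi(x_\theta)=x_\theta-w+\mu(\nabla\phi(x_\theta)-\nabla\phi(w)).$$
The right side has norm at most $4\|x_\theta-w\|$. The left side has norm at least $\|r\|/2$, because $|\langle r,\nabla\phi(x_\theta)\rangle|\le\|r\|/4$ and $\|\nabla\phi(x_\theta)\|\ge1$. Thus $\widetilde H(x_\theta)\ge\|r\|^2/128$, and (2) gives the claim. □

Both types of query are local. Two payoffs that coincide near a queried point give the same answer. Two convex sets that coincide near the *output* of a projection also give the same answer, because a locally nearest point of a convex set is globally nearest. We call the payoff query points and the projection outputs the *visited* points.

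**Lemma 2.** *Consider two random games and a common feasible point $z$, all independent of the estimator's seed. If the two runs with the same seed receive the same answers whp, then $\mathbb E|M(z)-M'(z)|\le2\tau+o(1)$.*

*Proof.* Condition on the games and on $z$, and let $\epsilon$ be the probability that the runs differ. Cauchy–Schwarz gives $|M(z)-M'(z)|\le2\tau+2B\sqrt\epsilon$. Now use $\mathbb E\sqrt\epsilon\le\sqrt{\mathbb E\epsilon}$. □

The next lemma is the only place where the proofs use the smoothness of $M$ on the hard games.

**Lemma 3.** *Let $0<s\le1/20$. Suppose that two legal pairs differ in only one component, by at most $2s^2$ on the unit ball. If that component is $p$, suppose also that $s\ge1/R$. Then their values of $\Phi$ differ by at most $CSs^2+4\tau+o(1)$, uniformly over such pairs.*

*Proof.* Let $\theta$ and $t$ denote the unit vector and the block used by the component that changes. Let $e$ be a uniform unit vector orthogonal to $\theta$. For $\iota\in\{-1,0,1\}$ put
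$$\theta^\iota=\sqrt{1-\iota^2s^2}\,\theta+\iota se .$$
Each $\theta^\iota$ is uniform. Let $x^\iota$ be the corresponding base point. Let $\Gamma^\iota$ be the game built with $\theta^\iota$, from the first pair if $\iota=0$ and from the second pair otherwise. Write $\zeta^\iota$ for its changing function, $\bar p$ or $\bar g$.

**Step 1 - Gluing the three games.** Fix a smooth partition of unity $\vartheta_{-1},\vartheta_0,\vartheta_1$ on $\mathbb R$ whose members equal 1 on $(-\infty,-\frac23]$, $[-\frac13,\frac13]$ and $[\frac23,\infty)$, respectively. Define
$$\zeta=\sum_\iota\vartheta_\iota(\langle e,t\rangle/s)\,\zeta^\iota=\zeta^0+\sum_{\iota=\pm1}\vartheta_\iota(\langle e,t\rangle/s)(\zeta^\iota-\zeta^0).$$
Outside the region $\{|\langle e,t\rangle|\le s,\ \|t\|\le2\}$, this function locally equals one of the $\zeta^\iota$. Inside the region, $\|t-\theta^\iota\|^2-\|t-\theta\|^2$ is $O(s^2)$ and has gradient $O(s)$.

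Let $\delta$ be $\omega(u)$ times the difference of the two components. Then $|\delta|\le2s^2$ and $\|D^2\delta\|=O(A)$. Taylor's formula with step $s$ gives $\|D\delta\|=O(As)$. It follows that, inside the region,
$$\|D^i(\zeta^\iota-\zeta^0)\|=O(\lambda As^{2-i}),\qquad i=0,1,2 .$$
In the payoff case the third derivative is $O(\lambda AR)$.

By the Leibniz rule, $\zeta$ and its first two derivatives are $O(\lambda A)$. In the payoff case its third derivative is $O(\lambda A(R+1/s))$. Hence (4) holds for small $\lambda$, and $\zeta$ defines a game $\Gamma$ in the class. All three points $x^\iota$ are feasible for $\Gamma$.

**Step 2 - The gluing is not detected.** Run the estimator on $\Gamma^\iota$ at $x^\iota$, and consider a visited point. If $\|t-\theta^\iota\|>\frac14$, all three cutoffs vanish near it.

Otherwise, write $e=\iota s\theta^\iota+\sqrt{1-\iota^2s^2}\,e'$. Given $\theta^\iota$ and the run, $e'$ is a uniform unit vector orthogonal to $\theta^\iota$. Hence
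$$\langle e,t\rangle/s=\iota\langle\theta^\iota,t\rangle+o_P(1).$$
Whp this lies in $(\iota-\frac13,\iota+\frac13)$, so $\zeta=\zeta^\iota$ near the point. There are at most $2kq$ visited points. Lemma 2 therefore gives
$$\mathbb E|M_\Gamma(x^\iota)-M_{\Gamma^\iota}(x^\iota)|\le2\tau+o(1).$$

**Step 3 - Using smoothness.** The unit ball is feasible and $0\le M_\Gamma\le\Lambda$. Thus $\|\nabla_xM_\Gamma\|\le\Lambda+3S\le CS$ at feasible points of norm at most 2. The points $x^{\pm1}$ are $2s$ apart, and their midpoint is within $s^2$ of $x^0$. Consequently,
$$\big|M_\Gamma(x^0)-\tfrac12M_\Gamma(x^1)-\tfrac12M_\Gamma(x^{-1})\big|\le CSs^2 .$$
Taking expectations and using Step 2 completes the proof. □

We now introduce a multiscale family. Fix an integer $K\ge2$ and $0<b_0\le1/20$. Put
$$b_i=b_0K^{-i},\qquad a_i=b_{i-1}/2,\qquad \psi_i(r)=b_i^2\psi(r/b_i^2).$$
For vectors $v_0,\dots,v_j$ define
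$$G[v_0,\dots,v_j]=\ell_{v_0}+T_1+T_2,\qquad T_i=\psi_i(\ell_{v_i}+T_{i+2})\quad(1\le i\le j), \tag{5}$$
with $T_i=0$ for $i>j$.

**Lemma 4.** *Suppose that $\|v_0\|\le10$ and that $\sum_{i=1}^j\langle v_i,e\rangle^2/b_i^2\le25$ for every unit vector $e$. Then $G[v_0,\dots,v_j]$ is regular, and its third derivative is at most $A/b_j$.*

*Proof.* Let primes denote derivatives along $e$, and put $\sigma_i=b_i^{-1}\sum_{l\ge i}|\langle v_l,e\rangle|$. Young's convolution inequality gives $\sum_i\sigma_i^2\le100$. Since $0\le\psi_i'\le1$, both $T_i$ and the argument of $\psi_i$ have derivative at most $b_i\sigma_i$ in absolute value. The chain rule yields
$$|T_i''|\le O(\sigma_i^2)+|T_{i+2}''|,\qquad |T_i'''|\le O\big(\sigma_i^3+\sigma_i|T_{i+2}''|\big)/b_i+|T_{i+2}'''| .$$
Summing gives $|T_i''|=O(1)$ and $|T_i'''|=O(1/b_j)$, with absolute constants. Polarization turns these directional bounds into operator norm bounds. □

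For the main lemma, let $V\subseteq\mathbb R^n$ be a subspace of dimension $N\ge\sqrt n$, and let $Q$ be a symmetric orthogonal map of $V$. Write $\mathcal N(\Sigma)$ for the centered Gaussian law on $V$ with covariance $\Sigma/N$. We consider two cases.

- **Case U** (unconstrained): $\Psi(\cdot)=\Phi(\cdot,0)$, $Q=I$ and $b_k\ge1/R$.
- **Case C** (constrained): $\Psi(\cdot)=\Phi(p,\cdot)$ for a fixed $R$-regular $p$, and $\operatorname{tr}Q=0$.

Put $\Sigma_*=(a_1^2+b_1^2)I-a_1b_1Q$, so that $0\preceq\Sigma_*\preceq b_0^2I$. For a fixed $h_0\in V$ with $\|h_0\|\le4$, define
$$m(\Sigma)=\mathbb E\,\Psi(\ell_{h_0+h}),\qquad h\sim\mathcal N(\Sigma+\Sigma_*).$$

**Lemma 5.** *Let $\gamma\in(0,1]$ be an integer multiple of $b_0b_1$. Suppose that $\Sigma$ and $\Sigma+\gamma Q$ both lie between $0$ and $I$. In either case, uniformly in $p,V,Q,h_0$,*
$$|m(\Sigma+\gamma Q)-m(\Sigma)|\le C\Big(\frac{kS}{K}+\frac{\tau}{Kb_k^2}\Big)+o(1).$$

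*Proof.*

**Step 1 - A Gaussian identity.** Let $\mathcal N(r_1,r_2;\varrho)$ be the centered Gaussian law of a pair in $V\times V$ with covariances $r_1I/N$ and $r_2I/N$ and cross-covariance $\varrho Q/N$. It exists whenever $\varrho^2\le r_1r_2$.

For a pair $(\alpha_j,\beta_j)$, the two *signed laws* are $\mathcal N(a_j^2,b_j^2;\pm a_jb_j/2)$. Denote the expectations under them by $\mathbb E_j^\pm$, and put
$$\Delta_j=(\mathbb E_j^+-\mathbb E_j^-)/(a_jb_j).$$
The *mixed law* of the pair is
$$\mathcal N\Big(a_j^2-b_{j+1}^2,\ b_j^2-a_{j+1}^2;\ (i-\tfrac12)a_{j+1}b_{j+1}-\tfrac12a_jb_j\Big),$$
with $i$ uniform on $\{1,\dots,K^2\}$. It exists because $b_{j+1}\le a_j/2$, $a_{j+1}=b_j/2$ and $a_jb_j=K^2a_{j+1}b_{j+1}$.

Covariances of independent pairs add, and the sum over $i$ telescopes. Hence every bounded measurable $W$ satisfies
$$\Delta_jW(\alpha_j,\beta_j)=\mathbb E_j^{\rm mixed}\,\Delta_{j+1}W(\alpha_j+\beta_{j+1},\ \beta_j+\alpha_{j+1}). \tag{6}$$

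Let $\beta_0\sim h_0+\mathcal N(\Sigma+ib_0b_1Q)$, with $i$ uniform on $\{0,\dots,\gamma/(b_0b_1)-1\}$. At *level $j$*, draw $\beta_0$, draw pairs $1,\dots,j-1$ from their mixed laws, and draw pair $j$ from a signed law, all independently. Put
$$v_i=\beta_i+\alpha_{i+1}\ \ (0\le i<j),\qquad v_j=\beta_j,\qquad g_j=G[v_0,\dots,v_j].$$
Let $g_j^\circ$ be obtained from $g_j$ by replacing $\psi_j$ with the identity. Thus $g_1^\circ=\ell_{v_0+v_1}$. For $j\ge2$, the function $g_j^\circ$ has the form (5), with $v_j$ removed and added to $v_{j-2}$.

Define $J_j=\mathbb E\Delta_j\Psi(g_j)$ and $J_j^\circ=\mathbb E\Delta_j\Psi(g_j^\circ)$. Telescoping over the index of $\beta_0$, and applying (6), we obtain
$$J_1^\circ=\tfrac2\gamma\big(m(\Sigma+\gamma Q)-m(\Sigma)\big),\qquad J_{j+1}^\circ=J_j. \tag{7}$$

**Step 2 - Inserting one dead zone.** Given the mixture indices, the Gram matrix of the vectors $\alpha_i/a_i,\beta_i/b_i$, $1\le i\le j$, is within $o_P(1)$ of its mean. The mean is block diagonal and has norm at most 2. So whp the Gram matrix has norm at most 3 and $\|\beta_0\|\le6$.

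On this event Lemma 4 applies to $g_j$, to $g_j^\circ$ and to all $G[v_0,\dots,v_i]$ with $i<j$. Indeed, the square root of the sum in its hypothesis is at most $\sqrt3(1+\frac12+1)<5$.

Each $\psi_i$ is 1-Lipschitz, so $|g_j-g_j^\circ|\le2b_j^2$. Lemma 3 with $s=b_j$, together with $a_jb_j=Kb_j^2/2$, gives
$$|J_j-J_j^\circ|\le C\Big(\frac SK+\frac\tau{Kb_j^2}\Big)+o(1). \tag{8}$$

**Step 3 - The last vector is not seen.** Work at level $k$, under either sign. Consider an auxiliary run in which round $j$ is answered using $G[v_0,\dots,v_{j-1}]$. Call a point *relevant* if it is a payoff query point in Case U, or a projection output in Case C. We claim that every relevant point of round $j$ with $\|u\|\le1$ satisfies
$$\langle v_l,u\rangle=o_P(1)\qquad\text{for all }l\ge j. \tag{9}$$

The inputs of these queries depend on the vectors only through $v_0,\dots,v_{j-2}$. They are therefore independent of $v_j,\dots,v_k$. This proves (9) in Case U.

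In Case C, let $u'$ be the first block of the point being projected. The optimality condition gives $u'-u=\mu(u+\nabla_u\bar g)$ for some $\mu\ge0$. Since $\omega$ is radial and $\lambda$ is small,
$$\nabla_u\bar g=\kappa u+\sum_{i<j}\kappa_iv_i,\qquad|\kappa|\le\tfrac12,\quad|\kappa_i|\le1 .$$
Therefore
$$u=\frac{u'}{1+\mu+\mu\kappa}-\sum_{i<j}\kappa_i'v_i,\qquad|\kappa_i'|\le2 .$$
If $\|u\|\le1$, the first term has bounded norm whp, and its direction is independent of $v_l$. Moreover, $\langle v_i,v_l\rangle=o_P(1)$ for $i<l$, *because $\operatorname{tr}Q=0$*. This proves (9).

By (9) and downward induction on $l$, whp all $T_l$ with $l\ge j$ vanish near these points. Near points with $\|u\|>1$ the cutoff vanishes. So whp the auxiliary run coincides both with the true run for $g_k$ and with the true run for $G[v_0,\dots,v_{k-1}]$.

The latter function involves pair $k$ only through $\alpha_k$, so its law does not depend on the sign. Lemma 2 now gives
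$$|J_k|\le\frac{4\tau}{a_kb_k}+o(1).$$
Combining this with (7), and summing (8) over $j=1,\dots,k$, proves the lemma. □

### A.2 Constrained Games

**Proof of Proposition 1.**

1\. The maximizer is $w=\mathrm{proj}_{\mathcal Z}(z-F(z))$, so one round suffices. The projection inequality shows that the value is at least $\widetilde H$. Adding a normal vector to $F(z)$ can only increase $\langle F(z),z-w\rangle$, so the value is at most $\widehat H$.

The gradient is $F+(DF^T-I)(z-w)$. The map $z-w$ is 3-Lipschitz and has norm at most 1. This gives the constant $1+6+R$.

2\. Proposition 2 of Tsaknakis and Hong (2021), with $L_x=L_y=1$ and $L=3$, states that $\nabla P$ is 24-Lipschitz. By Taylor's formula, $P$ lies between the gap functions with penalties $\frac{L+1}2\|z-w\|^2$ and $\frac{L-1}2\|z-w\|^2$. The second is at most $\widehat H/(L-1)$. Shrinking the step of part 1 by the factor $L+1$ shows that the first is at least $\widetilde H/(L+1)$. Hence $LP$ satisfies (2).

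Put $\eta=1/L$, and let $E$ be the coordinate projection onto the $x$-block. Consider
$$w_1=z,\qquad w_{j+1}=\mathrm{proj}_{\mathcal Z}(z-\eta E\nabla f(w_j)). \tag{10}$$
This is an $\eta$-contraction, and its fixed point $w_\infty$ solves the inner problem of $P_x$. It stays within distance $\eta$ of $z$, where the inner objective is 2-Lipschitz. So $w_k$ is $2\eta^k$-optimal. Treating both players in parallel gives error at most $4\eta^{k-1}$ for $LP$. □

**Proof of Theorem 1.** Fix a constant $a\le1/20$ such that $1/a$ is an even integer and $4aC_1\le c_1$. Since $S\ge c$, we may assume $R\ge1/a$. Put $b=1/\lfloor R\rfloor$, so that $1/R\le b\le a$.

Let $V_1,V_2$ be a uniformly random pair of orthogonal subspaces of $\mathbb R^n$, each of dimension $N_1=\lceil\sqrt n\rceil$. Let $\Pi_1,\Pi_2$ be the projections onto them. Given the subspaces, draw the following independently.

- The vectors $\xi,\xi_2\in V_2$ and $\xi_1\in V_1$ are centered Gaussian with covariance $I/N_1$.
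- The pair $(h,h')\in V_2\times V_2$ is centered Gaussian with covariances $(1-b^2)I/N_1$ and $(1-2a^2)I/N_1$, and cross-covariance $-(2i-1)abI/N_1$. Here $i$ is uniform on $\{1,\dots,N_0\}$, and $N_0=(1-2a)/(2ab)$ is an integer.

The second law exists because $(2i-1)ab\le1-2a\le\min\{1-b^2,1-2a^2\}$. Put $h_0=h'+a\xi$, and $h_j=h_0+a\xi_j$ for $j=1,2$.

**Step 1 - The merit function reacts to the payoff away from the base point.** Given $i$, the vectors $h\pm b\xi$ and $h_2$ each have covariance $I/N_1$. Their correlation is $-(2i-1)ab\pm ab$. The average over $i$ therefore telescopes between the correlations $0$ and $-(1-2a)$.

At these two correlations, the squared norm of the sum of the vectors concentrates at $2$ and $4a$, respectively. Lemma 1 gives
$$\mathbb E\big[\Phi(\ell_{h+b\xi},\ell_{h_2})-\Phi(\ell_{h-b\xi},\ell_{h_2})\big]\ge\frac{2c_1-4aC_1}{N_0}-o(1)\ge cb-o(1).$$
Let $p_\pm^0(u)=\ell_h(u)\pm b^2\psi(\langle\xi,u\rangle/b)$. These functions are $R$-regular whp and lie within $2b^2$ of $\ell_{h\pm b\xi}$. By Lemma 3,
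$$\mathbb E\big[\Phi(p_+^0,\ell_{h_2})-\Phi(p_-^0,\ell_{h_2})\big]\ge cb-CSb^2-8\tau-o(1). \tag{11}$$

**Step 2 - A feature that is visible along $V_2$.** Define $\pi(r,v)=\psi(r)\,\omega(2v/r)$, with $\pi(0,v)=0$. This function is smooth, and
$$\pi(r,v)=\psi(r)\ \text{ if }\|v\|<\tfrac14,\qquad\pi(r,v)=0\ \text{ if }|r|<\|v\|+\tfrac12 . \tag{12}$$
The second statement holds because $\|v\|+\frac12\le\max\{1,2\|v\|\}$.

The $i$-th derivative of $\omega(2v/r)$ is $O(|r|^{-i})$. Also $|\psi(r)|\le|r|$, and $\psi$ vanishes for $|r|\le1$. So the first three derivatives of $\pi$ are bounded by an absolute constant. It follows that
$$p_\pm(u)=\ell_h(u)\pm b^2\pi\big(\langle\xi,u\rangle/b,\ \Pi_1u/b\big)$$
is $R$-regular whp. For $j=1,2$ put
$$D_j=\mathbb E\big[\Phi(p_+,\ell_{h_j})-\Phi(p_-,\ell_{h_j})\big].$$

The run for $(p^0_\pm,\ell_{h_2})$ involves only vectors in $V_2$. Given $V_2$ and this run, $V_1$ is uniform in $V_2^\perp$. Since $N_1/n\to0$, every visited point with $\|u\|\le1$ has $\Pi_1u=o_P(1)$. By (12), whp $p_\pm=p_\pm^0$ near all these points. Lemma 2 and (11) yield
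$$D_2\ge cb-CSb^2-12\tau-o(1). \tag{13}$$

**Step 3 - The feature is invisible along $V_1$.** Consider the run for $(\ell_h,\ell_{h_1})$, and let $V=V_1\oplus V_2$. Write a visited point with $\|u\|\le1$ as
$$u=\kappa h+\kappa'h_1+u^\perp,\qquad u^\perp\perp h,h_1 .$$
The whole construction is rotation invariant. So, given $h$, $h_1$ and the run, the space $V\cap\{h,h_1\}^\perp$ is uniform in $\{h,h_1\}^\perp$. Hence the projection of $u^\perp$ onto $V$ is $o_P(1)$.

We have $\|\kappa h+\kappa'h_1\|\le1$ and $\Pi_1(\kappa h+\kappa'h_1)=\kappa'a\xi_1$. Thus whp $|\kappa'|\le2/a$, and then $|\kappa|\le C$. Since $\xi$ is independent of $(h,h')$ given $V_2$,
$$\langle\xi,u\rangle=\kappa'a+o_P(1),\qquad\|\Pi_1u\|=|\kappa'|a+o_P(1).$$
By (12), whp $p_\pm=\ell_h$ near all these points. Lemma 2 gives
$$|D_1|\le4\tau+o(1). \tag{14}$$

**Step 4 - The two reactions must agree.** Condition on $V_1,V_2,h,h',\xi$. Apply Case C of Lemma 5 to $p=p_+$ and to $p=p_-$, with
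$$Q=\Pi_2-\Pi_1,\quad\Sigma=2a^2\Pi_1,\quad\gamma=2a^2,\quad K=\frac{k}{ab^2},\quad b_0=\frac1K .$$
Here $K\ge400$ is an integer multiple of $1/a$, so $\gamma/(b_0b_1)=2a^2K^3$ is an integer. Since $N=2N_1$, we have $a\xi_1\sim\mathcal N(\Sigma)$ and $a\xi_2\sim\mathcal N(\Sigma+\gamma Q)$.

The additional $\mathcal N(\Sigma_*)$ vector in the definition of $m$ has norm at most $2/K$ whp. By Lemma 3, applied to the second component with $s=K^{-1/2}$, removing it changes $m$ by at most $CS/K+4\tau+o(1)$. As $k/K\le b^2$ and $Kb_k^2=K^{-2k-1}$, we obtain
$$|D_2-D_1|\le C\big(Sb^2+\tau K^{2k+1}\big)+o(1). \tag{15}$$

Combining (13), (14) and (15) gives
$$cb\le C\big(Sb^2+\tau K^{2k+1}\big)+o(1).$$
We have $K\le kR^2/a$. If the constant in the hypothesis on $\tau$ is large enough, the term containing $\tau$ is at most one third of the left side. For large $d$, so is the $o(1)$ term. Therefore $S\ge c/b\ge cR/2$. □

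### A.3 Unconstrained Games

**Proof of Theorem 2.**

1\. Let $\eta=1/L\le\frac13$, and use the iteration (10), now without the projection. We treat $P_x$. The other player is symmetric and is handled in parallel.

Write $W(w)=f(w)+\|w-z\|^2/(2\eta)$, and let $e_j=E\nabla W(w_j)$. For $j\ge2$,
$$w_j-w_{j-1}=-\eta e_{j-1},\qquad e_j=E(\nabla f(w_j)-\nabla f(w_{j-1})).$$
Hence $\|e_j\|\le\eta^{j-1}\|\nabla_xf(z)\|$. The curvature of $W$ lies between $1/\eta-1$ and $1/\eta+1$, so
$$\frac{\eta\|e_j\|^2}{2(1+\eta)}\le W(w_j)-W(w_\infty)\le\frac{\eta\|e_j\|^2}{2(1-\eta)}. \tag{16}$$

*The exact RNI function.* Suppose $\tau>0$, and take $M=P/\eta$. By (16) with $j=1$, it satisfies (2). We have $\nabla P_x=\nabla f(z)-\nabla f(w_\infty)$, and $w_\infty$ is $\frac32$-Lipschitz in $z$. Thus $S\le5/\eta$.

Estimate $W(w_\infty)$ by $W(w_k)-\eta\|e_k\|^2/2$. By (16), the resulting error in $M$ is at most $2\eta^{2k-1}$. The choice $1/\eta=3\tau^{-1/(2k-1)}$ gives bias at most $\tau$ and $S\le15\tau^{-1/(2k-1)}$.

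*The truncated RNI function.* For $k=1$, the Hamiltonian is $(1+R)$-smooth and is evaluated exactly. For $k\ge2$, let $P_x^k=f(z)-W(w_k)$ and $M=(P_x^k+P_y^k)/\eta$. This function is evaluated exactly in $k$ rounds, and (16) gives $\frac7{12}H\le M\le\frac32H$. Differentiation yields
$$\nabla P_x^k=\nabla f(z)-\nabla f(w_k)-(Dw_k-I)^Te_k .$$
From $Dw_{j+1}=I-\eta E\nabla^2f(w_j)Dw_j$, induction shows that $\|Dw_j-I\|\le\frac12$ and that $Dw_j$ is $4R\eta$-Lipschitz. The map $e_k$ is 3-Lipschitz and has norm at most $\eta^{k-1}$. So $\nabla P_x^k$ is $(4+4R\eta^k)$-Lipschitz. The choice $1/\eta=3R^{1/k}$ gives $S\le48R^{1/k}$.

In both constructions the output is at most 2 in absolute value. Taking the better of the two proves part 1.

2\. Apply Case U of Lemma 5 with $V=\mathbb R^n$, $h_0=0$, $\Sigma=0$ and $\gamma=1$. Let $b_0\le1/20$ be the reciprocal of a fixed integer, with $C_1b_0^2\le c_1/2$. By Lemma 1, $m(I)-m(0)\ge c_1/2-o(1)$. Hence, for every integer $K\ge2$ with $K^k\le b_0R$,
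$$c\le C\Big(\frac{kS}K+\tau K^{2k-1}\Big)+o(1).$$
Take $K=\lfloor c_2T\rfloor$ for a small constant $c_2\le b_0$. Then $K^k\le c_2R$ and $\tau K^{2k-1}\le c_2$. If $K\ge2$, it follows that $S\ge cK/k$ for large $d$, which is the claim. If $K<2$, then $T$ is bounded by a constant, and the claim follows from $S\ge c$. □
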